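# Hidden Convexity in One-Dimensional Non-Convex Duality, and the Steady States of a Rotating Chain with Log-Concave Density

Claude

*Autonomous unpublished manuscript*

**Contents**

- 1.1. Introduction
- 1.2. Preliminaries
- 2.1. Convexity with Respect to the Interval
- 3.1. Solutions of One Sign
- 3.2. The Complete List of Critical Points
- 4.1. The Non-Uniform Heavy Rotating Chain
- 4.2. The Role of Log-Concavity

## Abstract

Toland's duality principle pairs off the critical points of two non-convex functionals. It does not say how many there are, nor in what sense those which are not minimisers are optimal. We answer both questions for the scalar functionals $\int_0^1\{g(u')-F(x,u)\}\,dx$, with $g$ and $F(x,\cdot)$ even and convex. We assume sublinearity, coercivity, and that the sublevel sets of $F$ are convex in the $(x,u)$-plane.

The main step is to show that the least energy on an interval is a concave function of its two end-points. It follows that the zeros of every non-trivial critical point solve a finite-dimensional convex problem, and that each nodal class contains at most one pair of critical points.

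As an application we find the exact number, and the Morse indices, of the taut planar steady states of a rotating chain with any log-concave density, at every speed. Among continuous positive densities, log-concavity is necessary and sufficient for the hidden convexity to hold at all speeds. The count itself fails for some densities arbitrarily close to uniform in $C^{1,\alpha}$, $\alpha<1$.

## 1.1. Introduction

The duality theory of TOLAND [16] grew out of the problem of a heavy chain which hangs from one end and turns steadily about the vertical. Its states are the critical points of an energy $\hat J$, and also of a second functional $J$. The pair has the form

$$J(u)=\int_0^1\{g(u')-F(x,u)\}\,dx,\qquad \hat J(v)=\int_0^1\{F^*(x,v')-g^*(v)\}\,dx, \tag{1.1}$$

where $u(0)=0$, $v(1)=0$, and a star denotes the polar of a convex function.

As is pointed out in [16], this theory lacks an important feature of convex duality: its extremality relations are not sufficient for optimality. They may have many solutions, and the theory does not count them. Later work shows that more structure passes from one functional to the other, such as local minimisers [17], or Morse critical points and minimax values (ZHANG [19]). It does not determine the critical set of either.

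For the uniform chain the count is a theorem of KOLODNER [11]: beyond the $n$-th critical speed there is exactly one state, up to reflection, which crosses the axis $n-1$ times. His proof is a shooting argument. Global bifurcation theory (STUART [14], ANTMAN [1, Chapter 6]) provides solutions in each nodal class for more general problems, but gives no upper bound on their number. The closest general uniqueness results known to us are those of TANAKA [15], which concern equations of the product form $u''+a(x)f(u)=0$, under differential inequalities for a smooth coefficient $a$.

Our starting point is a property of Toland's second functional which is not visible in the energy. Its integrand $F=(u^2+x^2)^{1/2}-x$ is convex in the dependent and independent variables *together*. In section 2.1 we prove that, whenever $F$ is non-negative, vanishes for $u=0$ and has convex sublevel sets, the function

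$$S(a,b)=\sup\Big\{\int_a^b\{F(x,u)-g(u')\}\,dx:\ u\ge0,\ u(a)=u(b)=0\Big\}$$

is convex in $(a,b)$. No differentiability, growth or sublinearity assumption is needed for this.

In sections 3.1 and 3.2 we apply this result to even, sublinear, coercive problems. Solutions with $n$ nodal intervals correspond to stationary points of a sum of $n$ interval energies. This reduction goes back to NEHARI [12]. For its sublinear form, and its connection with minimax values, see HEMPEL [9], COFFMAN [4] and HEINZ [8]. What is new is that the sum is convex. The extremality relations therefore become sufficient conditions for a global optimum. We prove that there is at most one pair $\pm u_n$ of critical points with $n$ nodal intervals, that there are no other non-trivial critical points, and that

$$J(u_n)=\hat J(v_n)=\max_{\operatorname{codim}L\le n-1}\ \inf_{u\in L}J(u).$$

Thus the Courant–Fischer formula accounts for all the non-trivial critical points of both functionals.

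In section 4.1 we extend Kolodner's theorem to every chain with log-concave density, and show that the $n$-th state is non-degenerate, with Morse index $n-1$. The same method counts the radial solutions of the eigenvalue problem for the Minkowski mean curvature operator in a ball.

Section 4.2 examines the hypothesis. At infinite speed the chain problem becomes the problem of optimal scalar quantisation, for which uniqueness under log-concavity is due to FLEISCHER [6], TRUSHKIN [18] and KIEFFER [10]. Using this limit we show that $S$ is convex at all speeds if and only if the density $\mu$ is log-concave. We also show that the count can fail if log-concavity is weakened to convexity of $\mu^{-\gamma}$, however small $\gamma>0$ may be. We do not claim that log-concavity is necessary for the count to hold for an individual chain.

## 1.2. Preliminaries

Fix $p>1$. The following hypotheses will be used from section 3.1 onwards.

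**(A1)** $g\in C^1(\mathbb R)$ is even, $g(0)=0$, and $g'(q)/q^{p-1}$ is positive and non-decreasing for $q>0$.

**(A2)** $F$ is continuous on $(0,1)\times\mathbb R$, and even and convex in $u$, with $F(x,0)=0$ and $F(\cdot,1)\in L^1$. For $u>0$ the derivative $f=\partial F/\partial u$ exists, and $f(x,u)/u^{p-1}$ is strictly decreasing in $u$.

**(A3)** $g(r)^{-1}\int_0^1F(x,r)\,dx\to0$ as $r\to\infty$.

**(Q)** The set $\{(x,u):F(x,u)\le c\}$ is convex for every $c>0$.

By (A1), $g'$ is an increasing homeomorphism of $\mathbb R$. Hence $g$ and $g^*$ are even, strictly convex and of class $C^1$. Moreover $g(\tau^{1/p})$ is convex in $\tau\ge0$, and $g(q)\ge c|q|^p-C$ with $c>0$.

By (A2), $F(x,\tau^{1/p})$ is strictly concave in $\tau\geq 0$, and so

$$F(x,\theta u)\ge\theta^pF(x,u)\qquad(0\le\theta\le1). \tag{1.2}$$

Thus $F(\cdot,r)\in L^1$ for every $r$. Also $0<f(x,u)\le F(x,u+1)$ for $u>0$. Note that $F$ may have a corner at $u=0$.

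Let $V=\{u\in W^{1,p}(0,1):u(0)=0\}$, and define $J$ on $V$ by (1.1). Since $\|u\|_\infty\le\|u'\|_1$, (A3) and Jensen's inequality give

$$J(u)\ge\tfrac12\int_0^1g(u')\,dx-C. \tag{1.3}$$

In [16, section 3.2] a point $u$ is called *critical* if the subdifferentials at $u$ of the two convex parts of $J$ intersect. By the usual description of subdifferentials of convex integrals [13], this means that there is an absolutely continuous function $v$ with

$$v=g'(u'),\qquad -v'\in\partial_uF(x,u)\ \text{ a.e.},\qquad u(0)=v(1)=0. \tag{1.4}$$

The reader may take (1.4) as the definition. The functions $v$ so obtained are the critical points of $\hat J$, and $\hat J(v)=J(u)$ [16, Theorem 3.3]. A critical point $u$ belongs to $C^1[0,1]$. Its *nodal intervals* are the components of $\{u\ne0\}$.

Finally, we put $\Delta=\{(a,b):0\le a\le b\le1\}$.

## 2.1. Convexity with Respect to the Interval

In this section (A1)–(A3) are not assumed.

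**Theorem 2.1.** *Let $g:\mathbb R\to[0,\infty)$ be convex, with $g(0)=0$. Let $F:(0,1)\times[0,\infty)\to[0,\infty)$ be continuous, with $F(x,0)=0$ and with convex sublevel sets. Then*

$$S(a,b)=\sup\int_a^b\{F(x,u)-g(u')\}\,dx, \tag{2.1}$$

*where the supremum is over non-negative Lipschitz functions with $u(a)=u(b)=0$, is a convex function from $\Delta$ to $[0,\infty]$.*

The idea is to replace $F$ by a step function with polygonal level curves. The graph of a maximiser then begins as a broken line, which soon runs along a side of one of these polygons. When an end-point is moved, the broken line can follow it without any change of slope.

**Proof.** *Step 1: approximation.* Call a pair $(c,\ell)$ admissible if $c>0$ is rational, $\ell$ is an affine function with rational coefficients which is positive on $[0,1]$, and $F(x,u)\ge c$ whenever $u\ge\ell(x)$.

Suppose that $F(x_0,u_0)>c>0$, with $c$ rational. The set $\{F\le c\}$ is convex and relatively closed, and it contains the axis. It therefore has the form $\{u\le\psi(x)\}$, where $\psi\ge0$ is concave and $\psi(x_0)<u_0$. Raising a supporting line of $\psi$ at $x_0$ slightly, we obtain an admissible pair $(c,\ell)$ with $\ell(x_0)<u_0$.

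The case $F=0$ being trivial, enumerate the admissible pairs. By the preceding paragraph,

$$F_N=\max_{k\le N}\,c_k\mathbf 1_{\{u\ge\ell_k(x)\}}$$

increases to $F$. Put $g_N(q)=g(q)+q^2/N$. By monotone convergence, the function (2.1) formed with $F_N$ and $g_N$ increases to $S$. It is therefore enough to treat $F_N$ and $g_N$, and we drop the suffix.

Now $g$ is strictly convex, and $F$ is bounded, upper semi-continuous and non-decreasing in $u$. For each positive value $c$ of $F$,

$$\{F\ge c\}=\{u\ge\psi_c(x)\},\qquad \psi_c=\min\{\ell_k:k\le N,\ c_k\ge c\}.$$

Each $\psi_c$ is positive, concave and piecewise affine on $[0,1]$.

*Step 2: maximisers.* Admit in (2.1) all non-negative $u\in W_0^{1,2}(a,b)$. The direct method, with Fatou's lemma for the term containing $F$, shows that the supremum is attained and is upper semi-continuous on $\Delta$.

A maximiser is concave. Indeed, replacing an arc by a chord lying above it does not decrease $\int F$, and strictly decreases $\int g(u')$. We shall see that, when the supremum is positive, a maximiser is affine near $a$ and $b$. It is then Lipschitz, so enlarging the class has not changed $S$.

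*Step 3: the shape of a maximiser.* Suppose that $S(a,b)>0$, and let $u$ be a maximiser. Since $u$ is concave, each set $\{u\ge\ell_k\}$ is a compact interval in $(a,b)$, possibly empty or a point. Hence there are points $a=x_0<\dots<x_{r+1}=b$ such that

$$F(x,u(x))=\gamma_i\quad\text{on }(x_i,x_{i+1}),$$

apart from finitely many $x$. Here $\gamma_i\ne\gamma_{i+1}$, $\gamma_0=\gamma_r=0$ and $r\ge2$. Let $j\ge1$ be the first index with $\gamma_{j+1}<\gamma_j$.

For $1\le i\le j$ we have $u<\psi_{\gamma_i}$ just to the left of $x_i$, and $u\ge\psi_{\gamma_i}$ on $[x_i,x_{i+1}]$. Let $L_i$ be the affine function which coincides with $\psi_{\gamma_i}$ just to the right of $x_i$. Then

$$L_i\ge\psi_{\gamma_i}\ \text{ on }[0,1],\qquad u(x_i)=L_i(x_i).$$

Since $\gamma_{j+1}<\gamma_j$, we have $u(x_{j+1})=\psi_{\gamma_j}(x_{j+1})\le L_j(x_{j+1})$. So there is a first index $k\in\{1,\dots,j\}$ with $u(x_{k+1})\le L_k(x_{k+1})$. We make three observations.

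(a) *For $0\le i<k$, $u$ is affine on $[x_i,x_{i+1}]$.* On the chord we have $F\ge\gamma_i$. This is trivial for $i=0$, and for $i\ge1$ the chord lies above $L_i$. By the strict convexity of $g$, $u$ must be the chord.

(b) *Just to the right of $x_k$, $u=L_k$.* On $[x_k,x_{k+1}]$ the function $\min(u,L_k)$ has the same end values as $u$, and lies above $\psi_{\gamma_k}$. It would be a strictly better competitor unless $u\le L_k$. Hence $\psi_{\gamma_k}\le u\le L_k$ on this interval.

(c) *For $1\le i\le k$, the slope of $u$ on $[x_{i-1},x_i]$ exceeds that of $L_i$.* This is because $u<L_i$ just to the left of $x_i$, with equality at $x_i$.

*Step 4: moving the end-points.* Put $P_i=(x_i,u(x_i))$. Fix a small $\eta>0$ such that $u=L_k$ on $[x_k,x_k+\eta]$.

For $a'$ near $a$ let $P_0'=(a',0)$. For $i=1,\dots,k$ in turn, let $P_i'$ be the point where the graph of $L_i$ meets the line through $P_{i-1}'$ parallel to $P_{i-1}P_i$. By (c) these points are well defined. They are affine functions of $a'$, and they equal the $P_i$ when $a'=a$.

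Consider the function whose graph follows the broken line $P_0'\dots P_k'$, then $L_k$ as far as $x_k+\eta$, and then the graph of $u$. For $1\le i<k$ the segment $P_i'P_{i+1}'$ starts on $L_i$ and, by the choice of $k$, has greater slope than $L_i$. Hence $F\ge\gamma_i$ on it. Likewise $F\ge\gamma_k$ on $L_k$.

Thus every piece keeps its slope, $F$ is at least as large on it as before, and its horizontal length is affine in $a'$.

The mirror image of this construction moves $b$ to $b'$. It changes $u$ only to the right of $x_{j+1}-\eta$, so the two constructions do not interfere. Consequently there are numbers $\alpha,\beta$ such that

$$S(a',b')\ge S(a,b)+\alpha(a'-a)+\beta(b'-b) \tag{2.2}$$

for all $(a',b')\in\Delta$ near $(a,b)$. If $S(a,b)=0$, then (2.2) holds with $\alpha=\beta=0$.

*Step 5: conclusion.* Restrict $S$ to a segment in $\Delta$, and subtract the affine function with the same end values. Suppose that the difference is somewhere positive. By upper semi-continuity there is a first point at which its maximum is attained, and this point is interior. The local affine minorant given there by (2.2) must be constant. Then earlier points are also maximum points, a contradiction. Hence $S$ is convex. ∎

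The hypothesis on sublevel sets holds whenever

$$F(x,u)=T(x,u)/\rho(x),\qquad T\text{ jointly convex},\quad\rho>0\text{ concave}, \tag{2.3}$$

since then $\{F\le c\}=\{T-c\rho\le0\}$.

## 3.1. Solutions of One Sign

In this section we assume (A1)–(A3), but not (Q). Let $V_{ab}$ consist of the functions in $V$ which vanish outside $(a,b)$, and $V_a$ of those which vanish on $[0,a]$. Put

$$S(a,b)=-\inf_{V_{ab}}J,\qquad R(a)=-\inf_{V_a}J.$$

The next lemma shows in particular that this $S$ agrees with (2.1). The uniqueness argument is that of BREZIS & OSWALD [3] and DÍAZ & SAÁ [5].

**Lemma 3.1.** (i) *$J$ has exactly one non-negative minimiser $u_{ab}$ in $V_{ab}$. Either it is zero, or $S(a,b)>0$ and it is the only solution of*

$$v=g'(u'),\quad v'=-f(x,u),\quad u>0\ \text{ in }(a,b),\qquad u(a)=u(b)=0. \tag{3.1}$$

*In the first case* (3.1) *has no solution.*

(ii) *If $[a,b]\subset[a',b']$, then $u_{ab}\le u_{a'b'}$.*

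(iii) *Extend $v_{ab}=g'(u_{ab}')$ from $[a,b]$ to $[0,1]$ continuously by constants, with $v_{aa}=0$. Then $(a,b)\mapsto(u_{ab},v_{ab})$ is continuous from $\Delta$ to $V\times C[0,1]$.*

*The same statements hold for the minimiser $u_a$ in $V_a$ and the corresponding $v_a$, with $b=1$ and with $v(1)=0$ in place of $u(b)=0$.*

**Proof.** The two cases are treated in the same way.

(i) By (1.3) a minimiser $u$ exists, and by evenness we may take $u\ge0$. Put $\zeta=f(x,u)$ where $u>0$, and $\zeta=0$ elsewhere. Then $\zeta\in L^1$ and $\zeta\in\partial_uF(x,u)$. Hence $u$ also minimises the convex functional $\int\{g(u')-\zeta u\}$. It follows that $v=g'(u')$ is absolutely continuous on $[a,b]$ with $v'=-\zeta$, and that $v(1)=0$ if the end is free. So $u$ is concave and $C^1$ on $[a,b]$, and it is either zero or a solution of (3.1).

Now let $u$ be any solution of (3.1), and $\phi$ any non-negative minimiser. Since $u$ is concave and $\phi$ is Lipschitz, $\theta=\phi/u$ is bounded. Therefore

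$$\chi=\frac{\phi^p-u^p}{p\,u^{p-1}}$$

is Lipschitz and vanishes at the fixed ends. The tangent inequality for $|\cdot|^p$ at the point $\theta u'$ gives $|\phi'|^p-|u'|^p\ge p|u'|^{p-2}u'\chi'$. Since $g(\tau^{1/p})$ is convex and increasing, and $F(x,\tau^{1/p})$ is strictly concave,

$$g(\phi')-g(u')\ge g'(u')\chi',\qquad F(x,\phi)-F(x,u)\le f(x,u)\chi.$$

The second inequality is strict where $\phi\ne u$. Integrating and using (3.1), we get $J(\phi)>J(u)$ unless $\phi=u$. This proves (i).

(ii) Write $u=u_{ab}$ and $w=u_{a'b'}$. We have $J(\min(u,w))+J(\max(u,w))=J(u)+J(w)$. Hence $\min(u,w)$ is a minimiser in $V_{ab}$, and so it equals $u$.

(iii) By (1.3) the $u_{ab}$ are uniformly bounded. So the $|v_{ab}'|$ are dominated by one integrable function, and each $v_{ab}$ vanishes somewhere. If $(a_k,b_k)\to(a,b)$, then along a subsequence $v_{a_kb_k}$ converges uniformly and $u'_{a_kb_k}$ converges boundedly almost everywhere.

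The limit of $u_{a_kb_k}$ belongs to $V_{ab}$. It is a minimiser, because $(u_{ab}-\delta)_+\in V_{a_kb_k}$ for large $k$, and $J((u_{ab}-\delta)_+)\to J(u_{ab})$ as $\delta\to0$. By (i), the limit is $u_{ab}$. ∎

The dual variable gives the derivatives of $S$ and $R$.

**Lemma 3.2.** *$S$ and $R$ are continuously differentiable on $\Delta$ and $[0,1]$ respectively, with*

$$\nabla S(a,b)=\big(-g^*(v_{ab}(a)),\ g^*(v_{ab}(b))\big),\qquad R'(a)=-g^*(v_a(a)). \tag{3.2}$$

*The function $R$ is convex, and it is strictly convex where it is positive.*

**Proof.** Write $u=u_{ab}$ and $v=v_{ab}$. Then $-v'\in\partial_uF(x,u)$ almost everywhere in $(0,1)$. Hence, for $\phi\in V_{a'b'}$,

$$\int F(x,\phi)\,dx\ge\int v\phi'\,dx-C,\qquad C=\int\{vu'-F(x,u)\}\,dx.$$

Subtracting $\int g(\phi')$ and maximising over $\phi$, we obtain

$$S(a',b')\ge\min_{c\in\mathbb R}\int_{a'}^{b'}g^*(v+c)\,dx-C. \tag{3.3}$$

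Equality holds at $(a',b')=(a,b)$, with $c=0$. If $u\ne0$ the minimising $c$ is unique, so the right side of (3.3) is differentiable at $(a,b)$, with the gradient stated in (3.2). If $u=0$, the right side and the stated gradient both vanish.

By Lemma 3.1(iii) and its proof, $S$ and the vector field in (3.2) are continuous. Along any directed segment, $S$ minus the line integral of this field has non-negative lower right Dini derivative, and so is non-decreasing. Reversing the segment shows that it is constant. This proves the formula for $S$. The proof for $R$ is the same, with $b'=1$ and $c=0$.

Finally, $v_a(a)=\int_a^1f(x,u_a)\,dx$ when $R(a)>0$, and $v_a(a)=0$ otherwise. By Lemma 3.1(ii) and the monotonicity of $f$, this quantity is strictly decreasing in $a$ as long as it is positive. ∎

For $n\ge1$ let $\Pi_n$ be the set of $t=(t_1,\dots,t_{n-1})$ with $0=t_0\le t_1\le\dots\le t_n=1$. Define

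$$\Sigma_n(t)=\sum_{i=1}^{n-1}S(t_{i-1},t_i)+R(t_{n-1}),\qquad \sigma_n=\min_{\Pi_n}\Sigma_n.$$

Thus $-\Sigma_n(t)$ is the infimum of $J$ on the subspace

$$V(t)=\{u\in V:u(t_1)=\dots=u(t_{n-1})=0\}.$$

We call the intervals $[t_{i-1},t_i]$ *cells*. A cell is *active* if its term in $\Sigma_n(t)$ is positive.

**Lemma 3.3.** (i) *If $t$ is a local minimiser of $\Sigma_n$ on $\Pi_n$ and $\Sigma_n(t)>0$, then all cells are active, and they are the closures of the nodal intervals of a critical point.*

(ii) *Let $u$ be a critical point whose zeros in $(0,1)$ are $t_1<\dots<t_{n-1}$. Then $\nabla\Sigma_n(t)=0$ and $J(u)=-\Sigma_n(t)<0$. Moreover $t$ determines $u$ up to sign.*

**Proof.** (i) By (3.2), the derivatives of a term with respect to the end-points of its cell are non-zero if the cell is active, and zero if it is not. If an active cell had an inactive neighbour, then moving their common end-point into the active cell would decrease $\Sigma_n$. So all cells are active. Hence $t$ is interior and $\nabla\Sigma_n(t)=0$.

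This says that the values of $|v|$ from adjacent cells agree at each $t_i$. Joining the minimisers of Lemma 3.1 with alternating signs therefore gives a solution of (1.4).

(ii) On each cell $|u|$ solves (3.1), or its analogue with a free end. So it is the minimiser of Lemma 3.1. Since $u\in C^1$, the signs alternate and $v$ is continuous. The assertions follow from (3.2). ∎

## 3.2. The Complete List of Critical Points

We first exclude critical points with infinitely many zeros.

**Lemma 3.4.** *Assume* (A1), (A2) *and* (Q). *A critical point $u\not\equiv0$ has finitely many zeros, all of them simple.*

**Proof.** Let $0<x'<x<1$ and $\theta=x'/x$. The point $(x',\theta u)$ lies on the segment from $(0,0)$ to $(x,u)$. By (Q), continuity and (1.2),

$$\theta^pF(x',u)\le F(x',\theta u)\le F(x,u).$$

Thus $x^pF(x,u)$ is non-decreasing in $x$. Similarly $(1-x)^pF(x,u)$ is non-increasing.

On a nodal interval, $H=g^*(v)+F(x,u)$ is therefore locally Lipschitz. By (1.4) only the explicit dependence on $x$ contributes to its derivative, and so

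$$-\frac{pH}{x}\le H'\le\frac{pH}{1-x}\quad\text{a.e.} \tag{3.4}$$

On a nodal interval $|u|$ is concave, so a zero at its end is simple. If this zero lies in $(0,1)$, another nodal interval adjoins it. Start with one nodal interval, containing a point $x_0\in(0,1)$, and continue in both directions. On the interval so covered, (3.4) gives

$$H\ge\min\{x_0^p,(1-x_0)^p\}\,H(x_0)>0.$$

Hence $|v|$ is bounded away from zero at the zeros we meet. Its sign alternates from one zero to the next, and $v$ has bounded variation. So the process stops after finitely many steps, and it can stop only at $0$ and $1$. ∎

**Theorem 3.5.** *Assume* (A1)–(A3) *and* (Q), *and let $n\ge1$.*

(i) *$\Sigma_n$ is convex on $\Pi_n$. If $\sigma_n>0$, its minimiser is unique and $\sigma_{n+1}<\sigma_n$.*

(ii) *If $\sigma_n>0$, then $J$ has exactly two critical points $\pm u_n$ with $n$ nodal intervals. Their zeros in $(0,1)$ are the coordinates of the minimiser of $\Sigma_n$. If $\sigma_n=0$ there is no such critical point.*

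(iii) *The critical points of $J$ are $0$ and the $\pm u_n$. Those of $\hat J$ are $0$ and the $\pm v_n$, where $v_n=g'(u_n')$.*

(iv) *If $\sigma_n>0$, then*

$$J(u_n)=\hat J(v_n)=-\sigma_n=\max_L\ \inf_{u\in L}J(u),$$

*where $L$ ranges over the closed subspaces of $V$ of codimension at most $n-1$.*

**Proof.** (i) Convexity follows from Theorem 2.1 and Lemma 3.2. Suppose that $\sigma_n>0$ and that $t\ne\tilde t$ are minimisers. Every point of the segment joining them is a minimiser, and has only active cells by Lemma 3.3. Each term of $\Sigma_n$, being convex, is affine on this segment.

Let $i$ be the largest index with $t_i\ne\tilde t_i$. The strict convexity of $R$ excludes $i=n-1$. Put $b=t_{i+1}$. Then $S(a,b)$ is affine in $a$ between $t_i$ and $\tilde t_i$.

A convex function which is affine on a segment has the same subgradients at all inner points of the segment. So both components of $\nabla S(a,b)$ are constant there. Since $v_{ab}(a)>0>v_{ab}(b)$, it follows from (3.2) that $v_{ab}(a)$ and $v_{ab}(b)$ are constant. But

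$$v_{ab}(a)-v_{ab}(b)=\int_a^bf(x,u_{ab})\,dx$$

is strictly decreasing in $a$, by Lemma 3.1(ii). This contradiction proves uniqueness.

Adding a cell of length zero at $x=0$ gives a point of $\Pi_{n+1}$ at which $\Sigma_{n+1}=\sigma_n$. By Lemma 3.3(i) it is not a minimiser. Hence $\sigma_{n+1}<\sigma_n$.

(ii), (iii) If $\sigma_n>0$, existence follows from Lemma 3.3(i). Conversely, let $u\not\equiv0$ be critical. By Lemma 3.4 it has finitely many zeros, say $n-1$ in $(0,1)$. By Lemma 3.3(ii) they form a stationary point $t$ of the convex function $\Sigma_n$, with $\Sigma_n(t)>0$. So $t$ is the minimiser, $\sigma_n>0$, and $u$ is determined up to sign.

(iv) We have $J(u_n)=-\sigma_n=\inf_{V(t)}J$, where $t$ is the minimiser. It remains to show that $\inf_LJ\le-\sigma_n$ for every $L$.

For $y\in\mathbb R^n$ with $\sum|y_i|=1$, take the cells of lengths $|y_1|,\dots,|y_n|$. On the $i$-th cell let $U(y)$ be $\operatorname{sgn}y_i$ times the minimiser of Lemma 3.1. The map $U$ is odd, it is continuous by Lemma 3.1(iii), and $J(U(y))\le-\sigma_n$. By the Borsuk–Ulam theorem its image meets $L$. ∎

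**Remark 3.6.** Uniqueness in each nodal class does not need (A3). Given two critical points, replace $g$ by $g+(|q|^p-M)_+^2$, with $M$ so large that both remain critical. Then (A1)–(A3) hold.

**Remark 3.7.** The assertions about $J$ remain true under the boundary conditions $u(0)=u(1)=0$. One replaces $R(a)$ by $S(a,1)$. In the proof of (i), the argument given for $i<n-1$ then covers $i=n-1$ as well.

## 4.1. The Non-Uniform Heavy Rotating Chain

Let a chain of unit length and unit mass hang in unit gravity and rotate with angular speed $\sqrt\lambda>0$. Let $s$ be arc-length from the free end. The density $\mu(s)$ is always assumed to be continuous and positive on $(0,1)$. Put $m(s)=\int_0^s\mu$.

The taut planar steady states are the absolutely continuous solutions of

$$\frac{du}{ds}=\lambda\mu v,\qquad\frac{dv}{ds}=-\frac{u}{(u^2+m^2)^{1/2}},\qquad u(0)=v(1)=0. \tag{4.1}$$

Here $v$ is the horizontal displacement and $(u^2+m^2)^{1/2}$ is the tension. Nothing is lost by assuming planarity. For a taut spatial state, the two horizontal components solve the same linear system with $v(1)=0$, and are therefore proportional.

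We use the mass $x=m(s)$ as independent variable, and write $\rho(x)=\mu(s)$. Then $\int_0^1dx/\rho=1$, and (4.1) becomes (1.4) with

$$g(q)=\frac{q^2}{2\lambda},\qquad F=\frac{T}{\rho},\qquad T(x,u)=(u^2+x^2)^{1/2}-x. \tag{4.2}$$

Hypotheses (A1)–(A3) hold with $p=2$. The dual functional is the energy

$$\hat J(v)=\int_0^1\Big\{m\big(1-(1-v_s^2)^{1/2}\big)-\tfrac12\lambda\mu v^2\Big\}\,ds.$$

When $\mu=1$, $\hat J$ and $J$ are the functionals $E_1$ and $E_2$ of [16], up to a constant.

If either $\rho$ or $\log\mu$ is locally Lipschitz, then so is the other, and $d\rho/dx=d(\log\mu)/ds$. Hence *$\rho$ is concave if and only if $\mu$ is log-concave* (see BOBKOV [2]). In that case (Q) holds, by (2.3).

Since $\phi(x)^2\le x\|\phi'\|_2^2$, dominated convergence shows that $\int\phi^2/(x\rho)\,dx$ is weakly sequentially continuous on $V$. Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues, in $V$, of the linearised problem

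$$\phi''+\frac{\lambda\phi}{x\rho}=0,\qquad\phi(0)=\phi'(1)=0,$$

and put $\lambda_0=0$.

**Theorem 4.1.** *Let $\mu$ be log-concave, and let $\lambda_k<\lambda\le\lambda_{k+1}$. Then* (4.1) *has exactly $2k+1$ solutions: the vertical state and $\pm(u_n,v_n)$, $1\le n\le k$. The displacement $v_n$ has exactly $n-1$ zeros in $(0,1)$, and*

$$\hat J(v_1)<\dots<\hat J(v_k)<0.$$

*With the normalisation $v_n(0)>0$, the $n$-th state depends continuously on $\lambda\in(\lambda_n,\infty)$, and tends to zero as $\lambda\downarrow\lambda_n$.*

**Proof.** Put $B_0(u)=\int\{u'^2/\lambda-u^2/(x\rho)\}\,dx$. Then $J(u)\ge\frac12B_0(u)$, and $\varepsilon^{-2}J(\varepsilon u)\to\frac12B_0(u)$ as $\varepsilon\to0$. Hence $\Sigma_n(t)=0$ if and only if $B_0\ge0$ on $V(t)$.

If $\lambda>\lambda_n$ this never happens, since $B_0$ is negative definite on a space of dimension $n$. If $\lambda\le\lambda_n$ it happens when $t$ consists of the interior zeros of the $n$-th eigenfunction. Thus $\sigma_n>0$ exactly when $\lambda>\lambda_n$. Theorem 3.5 now gives the count and the ordering of the energies.

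The function $v_n$ is strictly monotone on each cell. It changes sign in each of the first $n-1$ cells, and vanishes at the right end of the last.

The bound $|u''|\le\lambda/\rho$ makes the solutions relatively compact in $C^1$ for bounded $\lambda$. By (4.4) below, $\sigma_n$ is continuous in $\lambda$. Any limit of $n$-th states is therefore a critical point at the level $-\sigma_n$. It is $\pm u_n$ if $\lambda>\lambda_n$, and zero if $\lambda=\lambda_n$. The normalisation fixes the sign. ∎

**Theorem 4.2.** *Let $\mu$ be log-concave and $\lambda>\lambda_n$. The second variation*

$$B(\phi)=\int_0^1\Big\{\frac{\phi'^2}{\lambda}-\frac{T_{uu}(x,u_n)}{\rho}\,\phi^2\Big\}\,dx$$

*is non-degenerate on $V$ and has index $n-1$.*

**Proof.** Write $u=u_n$. Let $t$ be its interior zeros, and let $B_i$ be the contribution to $B$ of the $i$-th cell.

On each cell $u$ is a first eigenfunction for the weight $\rho^{-1}(u^2+x^2)^{-1/2}$. This weight exceeds $T_{uu}/\rho$ almost everywhere. Hence $B$ is positive definite on $V(t)$, and by compactness it is coercive there. So $V=V(t)\oplus N$, where the $B$-orthogonal complement $N$ has dimension $n-1$. An element of $N$ minimises each $B_i$ among functions with the same values at the points $t_j$.

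We claim that $B_i\le0$ on $N$. Let $[a,b]$ be one of the first $n-1$ cells. Since $T_u(x,u)$ has one sign there, any end values can be matched by a function $\phi$ with $\phi'=-\lambda\xi T_u$ for some constant $\xi$. Put

$$\theta(x)=T(x,u(x)),\qquad d=(\xi\rho,\ \xi\rho u'-\phi).$$

From $\rho u''=-\lambda T_u$ we get $\rho\,D^2T[(1,u'),(1,u')]=\rho\theta''+\lambda T_u^2$. Expanding $D^2T[d,d]$ then gives

$$\frac{\phi'^2}{\lambda}-\frac{T_{uu}}{\rho}\phi^2=\xi^2\rho\,\theta''-2\xi(\phi T_u)'-\frac{D^2T[d,d]}{\rho}. \tag{4.3}$$

Here $D^2T[d,d]\ge0$. The product $\phi T_u$ vanishes at both ends; when $a=0$ this is because $\phi(0)=0$ and $|T_u|\le1$. Since $\theta\ge0$ and $\rho$ is concave,

$$\int_z^b\rho\,\theta''\,dx\le\big[\rho\theta'-\rho'\theta\big]_z^b\qquad(a<z<b).$$

At an interior zero of $u$ we have $\theta=\theta'=0$. If $a=0$, let $z\to0$ through points at which $\theta'\ge0$, and use

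$$\rho'(z)\theta(z)\le(\rho(z)-\rho(0+))\,\theta(z)/z\to0.$$

In either case the integral of (4.3) over the cell is at most zero. On the last cell a constant function gives $B_n\le0$, with strict inequality unless $\phi(t_{n-1})=0$. The claim is proved.

Suppose now that $\phi\in N$ and $B(\phi)=0$. Since $B\le0$ on $N$, $\phi$ lies in the kernel of $B$ and solves the linearised equation on $(0,1)$. Also $B_n(\phi)=0$, so $\phi(t_{n-1})=0$ and $\phi$ vanishes on the last cell. Hence $\phi=0$. Thus $B$ is negative definite on $N$. ∎

Two related problems can be treated in the same way.

**Corollary 4.3.** *Let $\lambda>0$, and let $k$ be the number of radial Dirichlet eigenvalues of minus the Laplacian on the unit ball of $\mathbb R^d$ which are less than $\lambda$. Then*

$$\operatorname{div}\frac{\nabla v}{(1-|\nabla v|^2)^{1/2}}+\lambda v=0$$

*has exactly $2k+1$ classical radial solutions in the closed ball with $|\nabla v|<1$ and zero boundary values.*

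**Proof.** Let $s$ be the radius. Put $x=s^d$, $\rho=d\,x^{1-1/d}$ and $u=-\rho v_s(1-v_s^2)^{-1/2}$. The problem becomes (1.4) with $g=q^2/(2\lambda)$ and $F=(1+u^2/\rho^2)^{1/2}-1$. Hypotheses (A1)–(A3) hold with $p=2$. The sublevel sets of $F$ have the form $\{|u|\le c\rho(x)\}$, and so are convex.

The proof of Theorem 4.1 applies with the weight $\rho^{-2}\le1/(x\rho)$ in $B_0$. The linearised problem is the radial Dirichlet problem for the Laplacian. ∎

For a linearly elastic rope of stiffness $\kappa(x)$, one adds $u^2/(2\kappa)$ to $T$. This term is jointly convex if $\kappa$ is concave. By Remark 3.6, if $\mu$ is log-concave and $\kappa$ is concave and bounded away from zero, there is again at most one pair of states in each nodal class.

## 4.2. The Role of Log-Concavity

We return to the inextensible chain, now with a general density, and let the speed tend to infinity. We have

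$$\frac{J(\lambda y)}{\lambda}=\int_0^1\Big\{\frac{y'^2}{2}-\frac{(y^2+x^2/\lambda^2)^{1/2}-x/\lambda}{\rho}\Big\}\,dx. \tag{4.4}$$

The right side is Lipschitz in $1/\lambda$, with constant $1$, uniformly in $y$. Hence $S/\lambda$ and $\Sigma_n/\lambda$ converge uniformly to the corresponding functions for $g=q^2/2$ and $F=|y|/\rho$. Since $1/\rho=ds/dx$, an integration by parts shows that the limit of $S/\lambda$ is

$$S_\infty(a,b)=\tfrac12\min_c\int_a^b(s(x)-c)^2\,dx. \tag{4.5}$$

For $R/\lambda$ the same formula holds with $b=1$ and with $c$ fixed equal to $1$. The right side of (4.5) is half the squared error made in replacing a cell by its centre of mass.

**Theorem 4.4.** *The following are equivalent:*

(i) *$\mu$ is log-concave;*

(ii) *$S$ is convex on $\Delta$ for every $\lambda>0$;*

(iii) *$S_\infty$ is convex on $\Delta$.*

**Proof.** Theorem 2.1 shows that (i) implies (ii), and (iii) follows on passing to the limit. Assume (iii). For $0<x<1$ and $\tau>0$,

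$$h^{-3}S_\infty(x-h\tau,\,x+h\tau)\to\frac{\tau^3}{3\rho(x)^2}\qquad\text{as }h\to0.$$

The limit is therefore jointly convex in $(x,\tau)$. Hence

$$\inf_{\tau>0}\Big\{\frac{\tau^3}{3\rho(x)^2}-\tau\Big\}=-\tfrac23\rho(x)$$

is convex in $x$. This is (i). ∎

In particular, for a log-concave density on a bounded interval, the mean square error of an interval quantiser is a convex function of the probabilities of its cells. For this error and such densities, Remark 3.7 recovers the uniqueness theorem of [6, 10, 18].

Our last result shows that the count itself can be lost.

**Theorem 4.5.** *In each of the following cases, for all sufficiently large $\lambda$, problem* (4.1) *has at least two distinct pairs of solutions for which $v$ has exactly $n-1$ zeros in $(0,1)$.*

(a) *$n\ge12$ and $\mu(s)=1+3n^{-2}\cos((2n-1)\pi s)$. These densities tend to $1$ in $C^{1,\alpha}$ for every $\alpha<1$.*

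(b) *$n=3$, and $\mu$ is a suitable positive Lipschitz density with $\mu^{-\gamma}$ convex, where $\gamma>0$ is prescribed arbitrarily.*

**Proof.** Describe a partition by its arc-length coordinates $0=s_0\le\dots\le s_n=1$. Let $c_i$ be the centre of mass of the $i$-th cell for $i<n$, a cell of length zero being its own centre. Put $c_n=1$. The limit of $\Sigma_n/\lambda$ is the positive function

$$D=\tfrac12\sum_{i=1}^n\int_{s_{i-1}}^{s_i}(s-c_i)^2\mu(s)\,ds,$$

and

$$\frac{\partial D}{\partial s_i}=\mu(s_i)\,(c_{i+1}-c_i)\,\Big(s_i-\frac{c_i+c_{i+1}}2\Big). \tag{4.6}$$

The derivative of a centre of mass $c$ with respect to an end-point $e$ of its cell is $\mu(e)|e-c|/M$, where $M$ is the mass of the cell.

We first show that it is enough to find an interior stationary point $s^*$ of $D$, and a vector $\eta\ge0$ along which the second derivative of $D$ at $s^*$ is negative.

Let $K_+$ be the set of partitions with $s_i\ge s_i^*$ for all $i$. A minimiser $s$ of $D$ on $K_+$ differs from $s^*$. We claim that $s_i>s_i^*$ for $1\le i<n$. If not, there is such an $i$ with $s_i=s_i^*$ and with strict inequality at a neighbouring index. Then

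$$c_i+c_{i+1}>c_i^*+c_{i+1}^*=2s_i,\qquad s_{i+1}>s_i.$$

By (4.6), increasing $s_i$ would decrease $D$. This proves the claim.

By uniform convergence, the minimisers of $\Sigma_n$ on $K_+$ satisfy the same strict inequalities when $\lambda$ is large. They are then local minimisers on $\Pi_n$, with positive value. The same argument applies to the set $K_-$ defined by the reverse inequalities. Lemma 3.3(i), which does not use (Q), now gives two critical points with $n$ nodal intervals and different zeros.

(a) Put $h=1/(n-\frac12)$, $\delta=3/n^2$ and $s_i^*=ih$ for $i<n$. By symmetry $c_i=(i-\frac12)h$ for all $i\le n$, so $s^*$ is stationary. With $\eta_0=0$, the second derivative along $\eta$ is

$$(1+\delta)h\Big\{\sum_{i=1}^{n-1}\eta_i^2-\frac{1+\delta}4\sum_{i=1}^{n-1}(\eta_{i-1}+\eta_i)^2\Big\}.$$

For $\eta_i=\sin(\pi i/(n-1))$, the expression in braces equals

$$\Big(1-(1+\delta)\cos^2\frac{\pi}{2n-2}\Big)\sum\eta_i^2.$$

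It is negative when $n\tan(\pi/(2n-2))<\sqrt3$, which holds for $n\ge12$.

(b) The sufficient condition above is unaffected by translating or scaling $s$, or by scaling $\mu$. We may therefore ignore the normalisations. Take $\beta>\max(2,1/\gamma)$ and $\mu=(1+|s|)^{-\beta}$, so that $\mu^{-\gamma}$ is convex. Let $M$ and $c$ be the mass and the centre of mass of $[0,A]$, and let the chain occupy $[-A,2A-c]$.

The partition $s^*=(0,A)$ has $(c_1,c_2,c_3)=(-c,c,2A-c)$, and so it is stationary. The second derivative along $\eta=(1,0)$ is $2c(1-c/M)$; compare the criterion for two-point quantisers in FLURY [7]. As $A\to\infty$,

$$\frac cM\to\frac{\beta-1}{\beta-2}>1.$$

The second derivative is therefore negative for large $A$. ∎
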